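# A Short Proof of the Fine-Discretization Limit for the Particle Denoising Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Particle Denoising Diffusion Sampler (PDDS) of Phillips et al. (2024) estimates a normalizing constant by moving particles along a discretized reverse diffusion. Their main theoretical result bounds its asymptotic error, as the step size vanishes, by a weighted integral of the squared score error. The published proof uses Girsanov's theorem, Itô calculus and a Fokker–Planck equation for the score. We prove the bound with one Gaussian change of variables and dominated convergence. The argument needs no assumption on second or third derivatives, and a further short calculation shows that the bound is the exact limit. We also prove the underlying particle estimate, so that the passage from the algorithm to the integral is self-contained.

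## 1. Introduction

Let $\pi=\gamma/\mathcal Z$ be a probability density on $\mathbb R^d$, where $\gamma>0$ is known and $\mathcal Z=\int\gamma(x)\,dx$ is to be estimated. PDDS (Phillips et al., 2024) is a Sequential Monte Carlo (SMC) method for this problem. It propagates $N$ particles through $K$ steps of an approximate denoising diffusion, correcting them by weighting and resampling.

With sorted stratified resampling, the rescaled squared error as $N\to\infty$ is controlled by a sum $\zeta_K^2$ of chi-squared divergences. The central limit-of-discretization result of Phillips et al. (2024), their Proposition 3.3, bounds $\limsup_{K\to\infty}\zeta_K^2$. Their proof realizes each transition as the endpoint of a diffusion and expands the divergence between two path measures. It requires exponential moment estimates for a Girsanov density, two applications of Itô's formula, and bounds on one time derivative and two space derivatives of the score.

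We work with the transitions themselves. The ratio of the exact transition to the proposal is explicit, and its logarithm is a line integral of the score. This is enough to take the limit.

This paper provides:

(1) an elementary proof of their Proposition 3.3, under weaker assumptions and for both of their proposals (Theorem 2);

(2) a matching lower bound (Proposition 3);

(3) a direct proof of the particle estimate in which $\zeta_K^2$ arises (Proposition 1).

The proofs are in the Appendix. That of Theorem 2 depends on neither of the other two results.

## 2. Denoising Diffusions with Guidance

### 2.1. Noising diffusion

As in the result under study, the noise schedule is constant:

$$dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\pi,\qquad t\in[0,T].$$

Only the Gaussian transitions of this process will be used. Its marginal $\pi_t$ is the law of

$$Y_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,\xi, \tag{1}$$

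where $\xi\sim\mathcal N(0,I)$ is independent of $X_0$. Since $\pi_t$ is a Gaussian convolution, it is positive, and both $\pi_t(x)$ and $\nabla\pi_t(x)$ are jointly continuous on $(0,T]\times\mathbb R^d$.

### 2.2. Guidance and its approximation

Let $p_0$ be the standard Gaussian density and define the potential $g_t$ by $\pi_t=p_0g_t/\mathcal Z$. The sampler uses positive differentiable approximations $\hat g_t$, with $\hat g_0=g_0$ and $\hat g_T=1$, and the probability densities $\hat\pi_t\propto p_0\hat g_t$. Put

$$u_t=\nabla\log g_t,\qquad v_t=\nabla\log\hat g_t,\qquad r_t=\pi_t/\hat\pi_t.$$

The ratio $r_t$ is written $\bar g_t/\tilde g_t$ by Phillips et al. (2024). By Section 2.1, $u_t(x)=x+\nabla\log\pi_t(x)$ is jointly continuous for $t>0$.

## 3. Particle Denoising Diffusion Sampler

### 3.1. From continuous time to discrete time

Set

$$\delta=T/K,\qquad a=e^{-\delta},\qquad \sigma^2=1-a^2\le\min(1,2\delta),\qquad \mathcal T=\{\delta,2\delta,\dots,T\}.$$

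The forward transition $p(y|x)=\mathcal N(y;ax,\sigma^2I)$ satisfies $p_0(x)p(y|x)=p_0(y)p(x|y)$. For $t\in\mathcal T$, the density of $X_{t-\delta}$ given $X_t=y$ is therefore

$$\pi_t(x|y)=\frac{\pi_{t-\delta}(x)\,p(y|x)}{\pi_t(y)}=\frac{g_{t-\delta}(x)}{g_t(y)}\,\mathcal N(x;ay,\sigma^2I). \tag{2}$$

PDDS replaces it with the proposal

$$\hat\pi_t(x|y)=\mathcal N\big(x;m_t(y),\sigma^2I\big),\qquad m_t(y)=ay+\rho\sigma^2v_t(y). \tag{3}$$

The default proposal has $\rho=1$, and the exponential integrator has $\rho=2/(1+a)$. In both cases $1\le\rho\le2$ and $\rho=1+O(\delta)$.

With $\chi^2(q\|p)=\operatorname{Var}_p(q/p)$, we write

$$D_t(y)=\chi^2\big(\pi_t(\cdot|y)\,\|\,\hat\pi_t(\cdot|y)\big).$$

### 3.2. From discrete time to particles

The incremental weights are

$$w_t(x,y)=\frac{\hat\pi_{t-\delta}(x)\,p(y|x)}{\hat\pi_t(y)\,\hat\pi_t(x|y)}. \tag{4}$$

Particles are sorted by an injective Borel map $\theta:\mathbb R^d\to\mathbb R$, such as the Hilbert-curve ordering of Gerber et al. (2019). As in the original analysis, resampling occurs at every step and the optional MCMC moves are omitted.

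> **Algorithm 1** (PDDS with sorted stratified resampling)
>
> Draw $X_T^1,\dots,X_T^N$ independently from $\hat\pi_T$ and set $A_T=1$. For $t=T,T-\delta,\dots,\delta$, with $s=t-\delta$:
>
> - *Move.* Draw $\tilde X_s^i\sim\hat\pi_t(\cdot|X_t^i)$ independently.
> - *Weight.* Set $w^i=w_t(\tilde X_s^i,X_t^i)$ and $A_s=A_t\,N^{-1}\sum_iw^i$.
> - *Resample.* Split $[0,1)$ into intervals of lengths $w^i/\sum_jw^j$, arranged by increasing $\theta(\tilde X_s^i)$. Independently for each $n\le N$, draw a uniform point in $[\frac{n-1}N,\frac nN)$ and let $X_s^n$ be the particle whose interval contains it.
>
> Return $\hat{\mathcal Z}^N=\mathcal ZA_0$.

An implementation uses $p_0\hat g_t$ in place of the marginal $\hat\pi_t$ in (4). This multiplies the successive weights by constants whose product is $\mathcal Z$, so $\hat{\mathcal Z}^N$ is computed without knowing $\mathcal Z$.

### 3.3. Theoretical results

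**Fixed number of discretization steps.** Define

$$\zeta_K^2=\chi^2(\pi_T\|\hat\pi_T)+\sum_{t\in\mathcal T}\int\frac{\pi_t(y)^2}{\hat\pi_t(y)}\,D_t(y)\,dy. \tag{5}$$

The role of this quantity is given by Proposition 3.2 of Phillips et al. (2024), which they deduce from Webber (2019).

**Proposition 1.** *Suppose that $\int\pi_t^2/\hat\pi_t<\infty$ for $t\in\mathcal T$. Then there are events $B_N$ with $\mathbb P(B_N)\to1$ such that*

$$\limsup_{N\to\infty}\mathbb E\big[N(\hat{\mathcal Z}^N/\mathcal Z-1)^2\,\mathbf 1_{B_N}\big]\le\zeta_K^2.$$

**Infinitely fine discretization limit.** We assume the following, with constants independent of $t\in[0,T]$ and $x\in\mathbb R^d$.

- **(A1)** $\pi$ is continuously differentiable and $\|\nabla\log\pi_t(x)\|\le M_1(1+\|x\|)$.
- **(A2)** $\mathbb E\,e^{\vartheta\|X_0\|^2}<\infty$ for some $\vartheta>0$.
- **(A3)** $r_t(x)\le C_1$ and $\|v_t(x)\|\le C_2(1+\|x\|)$.

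All three follow from the hypotheses of their Proposition 3.3. That proposition also assumes polynomial bounds on $\nabla^2\log\pi_t$ and $\nabla^3\log\pi_t$ and a lower bound on $r_t$, which we do not need.

Introduce the weighted score error and its Riemann sum:

$$F(t)=\mathbb E_{X\sim\pi_t}\big[r_t(X)\,\|u_t(X)-v_t(X)\|^2\big],\qquad S_K=2\delta\sum_{t\in\mathcal T}F(t).$$

**Theorem 2.** *Under (A1)–(A3), for either proposal in (3),*

$$\zeta_K^2\le\chi^2(\pi_T\|\hat\pi_T)+S_K+o(1)\qquad\text{as }K\to\infty. \tag{6}$$

*Hence, whenever $\limsup_KS_K\le2\int_0^TF(t)\,dt$, and in particular whenever $F$ is Riemann integrable,*

$$\limsup_{K\to\infty}\zeta_K^2\le\chi^2(\pi_T\|\hat\pi_T)+2\int_0^T\mathbb E_{\pi_t}\big[r_t\,\|\nabla\log g_t-\nabla\log\hat g_t\|^2\big]\,dt. \tag{7}$$

Inequality (7) is the conclusion of their Proposition 3.3. The next result shows that it cannot be improved.

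**Proposition 3.** *Under (A1)–(A3),*

$$\zeta_K^2\ge\chi^2(\pi_T\|\hat\pi_T)+S_K-O(\delta).$$

*Thus (6) is an equality. If $F$ is Riemann integrable, then $\zeta_K^2$ converges to the right-hand side of (7).*

**Remark 4** (The condition on the Riemann sums loses nothing). Phillips et al. (2024) state no regularity of $\hat g_t$ in $t$, but the last step of their proof uses $S_K\to2\int_0^TF$. By Proposition 3, our condition on $S_K$ is necessary as well as sufficient for (7). Theorem 2 therefore covers every case in which the original inequality is true.

The condition holds if $r_t(x)$ and $v_t(x)$ are continuous on $(0,T)\times\mathbb R^d$. Indeed, $F$ is bounded, and it is then continuous on $(0,T)$ by (1) and dominated convergence.

The condition cannot be omitted. Take $d=1$ and $\gamma=p_0$. Let $\hat g_t(x)=e^{\sin x}$ when $t/T\in\mathbb Q\cap(0,1)$, and $\hat g_t=1$ otherwise. All the original growth and ratio bounds hold, and the right-hand side of (7), as a Lebesgue integral, is zero. But $F$ equals a constant $c>0$ at all interior grid times, so $\zeta_K^2\to2Tc$.

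## 4. Related Work

The sampler, the identity (2) and the bound (7) are due to Phillips et al. (2024). Their Appendix C.4 first motivates (7) by informally replacing (2) with a Gaussian, and then turns to path space for the formal proof. Our argument justifies their heuristic directly in $\mathbb R^d$. We know of no other earlier proof of (7).

The calculation is modelled on the classical local expansion of a divergence in terms of Fisher information (Kullback, 1959; Polyanskiy & Wu, 2025). The lower bound combines the Cauchy–Schwarz argument of Hammersley (1950) and Chapman & Robbins (1951) with Tweedie's formula (Efron, 2011). Diffusion samplers have been analyzed without stochastic calculus by Li et al. (2023) and Reeves & Pfister (2025). Their bounds concern total variation and Kullback–Leibler divergence, which do not control (5) from above.

Syed et al. (2024) study the dense-schedule limit of annealed SMC. For diffusion-guided SMC, Strasman et al. (2026) give non-asymptotic bounds with local errors controlled through Girsanov's theorem, and Yu et al. (2026) examine the variance of the log-weights under grid refinement.

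Our proof of Proposition 1 follows the standard SMC martingale decomposition (Del Moral, 2004; Webber, 2019). The fact that sorting removes the asymptotic resampling variance is due to Gerber et al. (2019) and Webber (2019). We claim only a compact presentation of this part.

## 5. Discussion

The fine-discretization limit of PDDS follows from linear growth of the scores, a Gaussian tail and a bounded density ratio. Higher derivatives enter the original proof through Itô's formula, and they disappear once the transitions are compared directly. The original argument does use them to obtain an $O(\delta)$ remainder in (6), which is not part of its stated result, whereas ours gives $o(1)$. Both analyses let $N\to\infty$ before $K\to\infty$, and neither treats adaptive systematic resampling.

## Appendix

Section A.1 contains the whole proof of the main theorem. Sections A.2 and A.3 prove the lower bound and the particle estimate. The letter $C$ denotes a constant depending only on $d,T,M_1,C_1,C_2$, whose value may change between occurrences.

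## A. Proofs

### A.1. Proof of Theorem 2

The idea is that, in the standardized coordinate $z$ of the proposal, the log-density ratio is close to $\sigma\langle z,u_t-v_t\rangle$ plus a constant. Its variance is then close to $2\delta\|u_t-v_t\|^2$.

**One step.** Fix $t\in\mathcal T$ and $y\in\mathbb R^d$, and substitute $x=m_t(y)+\sigma z$. Then $x-ay=\sigma\big(z+\rho\sigma v_t(y)\big)$. By (2), (3) and the fundamental theorem of calculus, we have, as functions of $z$,

$$\frac{\pi_t(x|y)}{\hat\pi_t(x|y)}\;\propto\;g_{t-\delta}\big(m_t(y)+\sigma z\big)\,e^{-\rho\sigma\langle z,v_t(y)\rangle}\;\propto\;e^{\sigma h_t(y,z)},$$

where

$$h_t(y,z)=\Big\langle z,\ \int_0^1u_{t-\delta}\big(m_t(y)+\lambda\sigma z\big)\,d\lambda-\rho\,v_t(y)\Big\rangle.$$

By (A1) and (A3), the functions $u$, $v$ and $m$ grow at most linearly, uniformly in time and in $K$. Hence

$$|h_t(y,z)|\le C\big(1+\|y\|^2+\|z\|^2\big). \tag{8}$$

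Let $Z\sim\mathcal N(0,I)$ and $h=h_t(y,Z)$. The density ratio has mean one under the proposal, so it equals $e^{\sigma h}/\mathbb Ee^{\sigma h}$. Therefore

$$D_t(y)=\frac{\operatorname{Var}(e^{\sigma h})}{(\mathbb Ee^{\sigma h})^2}\le e^{2\sigma\mathbb E|h|}\,\mathbb E\big[(e^{\sigma h}-1)^2\big]\le2\delta\,\mathbb E\Big[h^2e^{C\sigma(1+\|y\|^2+\|Z\|^2)}\Big]. \tag{9}$$

The first inequality uses $\operatorname{Var}(U)\le\mathbb E(U-1)^2$ and Jensen's inequality. The second uses $|e^b-1|\le|b|e^{|b|}$, the bound (8) and $\sigma^2\le2\delta$.

**Summing the steps.** Take $Y_t$ as in (1), with $Z$ independent of $(X_0,\xi)$, and put

$$R=1+\|X_0\|^2+\|\xi\|^2+\|Z\|^2.$$

By Cauchy–Schwarz, $1+\|Y_t\|^2+\|Z\|^2\le R$ for all $t$. By (A2), $\mathbb E[R^2e^{\varepsilon R}]<\infty$ for a fixed $0<\varepsilon<\min(\vartheta,1/2)$.

For $t\in(0,T]$, let $\tau=\delta\lceil t/\delta\rceil\in\mathcal T$ and set

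$$H=h_\tau(Y_\tau,Z),\qquad L=\big\langle Z,\ u_\tau(Y_\tau)-v_\tau(Y_\tau)\big\rangle.$$

Integrating out $Z$ gives $\mathbb E[r_\tau(Y_\tau)L^2]=F(\tau)$, and $S_K=2\int_0^TF(\tau)\,dt$. Thus (5) and (9) yield

$$\zeta_K^2-\chi^2(\pi_T\|\hat\pi_T)-S_K\le2\int_0^T\mathbb E\Big[r_\tau(Y_\tau)\big(H^2e^{C\sigma R}-L^2\big)\Big]\,dt. \tag{10}$$

Fix $t>0$ and $(X_0,\xi,Z)$, and let $K\to\infty$. Both $\tau$ and $\tau-\delta$ tend to $t$, and $v_\tau(Y_\tau)$ stays bounded. Hence $Y_\tau$ and $m_\tau(Y_\tau)+\lambda\sigma Z$ both tend to $Y_t$, uniformly in $\lambda\in[0,1]$. Since $u$ is continuous at $(t,Y_t)$ and $\rho\to1$,

$$H-L=\Big\langle Z,\ \int_0^1u_{\tau-\delta}\big(m_\tau(Y_\tau)+\lambda\sigma Z\big)\,d\lambda-u_\tau(Y_\tau)-(\rho-1)v_\tau(Y_\tau)\Big\rangle\longrightarrow0.$$

Moreover, $|H|,|L|\le CR$ and $r_\tau\le C_1$. The expression inside the expectation in (10) therefore tends to zero. Its absolute value is at most $CR^2e^{\varepsilon R}$ for all $K$ beyond a deterministic threshold.

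By dominated convergence, the right-hand side of (10) tends to zero. This proves (6), and (7) follows. ∎

### A.2. Proof of Proposition 3

Fix $t\in\mathcal T$ and $y$. Let $\mu$ be the mean of $\pi_t(\cdot|y)$, and let $f(z)$ be the density ratio at $x=m_t(y)+\sigma z$. For a unit vector $\nu$, Cauchy–Schwarz gives

$$\frac{\langle\nu,\mu-m_t(y)\rangle}{\sigma}=\mathbb E\big[(f(Z)-1)\langle\nu,Z\rangle\big]\le D_t(y)^{1/2}.$$

Differentiating $\pi_t(y)=\int\pi_{t-\delta}(x)p(y|x)\,dx$ gives $\nabla\log\pi_t(y)=(a\mu-y)/\sigma^2$, that is, $\mu=ay+\sigma^2u_t(y)/a$. Maximizing over $\nu$, we obtain

$$D_t(y)\ge\sigma^2\big\|a^{-1}u_t(y)-\rho v_t(y)\big\|^2\ge2\delta\|u_t(y)-v_t(y)\|^2-C\delta^2(1+\|y\|^2).$$

The last step uses linear growth, together with $\sigma^2=2\delta+O(\delta^2)$ and $a^{-1},\rho=1+O(\delta)$.

Multiply by $r_t(y)\pi_t(y)$, integrate, and sum over the $T/\delta$ grid times. The total remainder is $O(\delta)$, because $r_t\le C_1$ and $\mathbb E\|Y_t\|^2\le\mathbb ER<\infty$. ∎

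### A.3. Proof of Proposition 1

We may assume that $\zeta_K^2<\infty$. Throughout, $s=t-\delta$, and conditional moments are taken given everything generated before the operation in question. Write $\hat\pi_t(\varphi)=\int\varphi\,\hat\pi_t$ and

$$\Gamma_t(\varphi)=\frac{A_t}N\sum_i\varphi(X_t^i),\qquad\tilde\Gamma_s(\varphi)=\frac{A_t}N\sum_iw^i\varphi(\tilde X_s^i),$$

$$Q_t\varphi(y)=\int w_t(x,y)\varphi(x)\,\hat\pi_t(x|y)\,dx.$$

**Unbiasedness and consistency.** The conditional means of $\tilde\Gamma_s(\varphi)$ and $\Gamma_s(\varphi)$ are $\Gamma_t(Q_t\varphi)$ and $\tilde\Gamma_s(\varphi)$, respectively. By (4), $\hat\pi_t(Q_t\varphi)=\hat\pi_s(\varphi)$. Backward induction gives, for nonnegative or integrable $\varphi$,

$$\mathbb E\,\Gamma_t(\varphi)=\hat\pi_t(\varphi),\qquad\text{and in particular}\quad\mathbb EA_t=1. \tag{11}$$

Each of the errors $\tilde\Gamma_s(\varphi)-\Gamma_t(Q_t\varphi)$ and $\Gamma_s(\varphi)-\tilde\Gamma_s(\varphi)$ is a factor known before the operation, $A_t$ or $A_s$, times a centered average of $N$ conditionally independent evaluations of a function $\psi$. Here $\psi=w_t\varphi$ in the first case and $\psi=\varphi$ in the second.

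The $L^1$ norm of such an error is at most $\sup|\psi|/\sqrt N$. By (11), it is also at most $2\|\psi\|_{L^1}$, with respect to $\hat\pi_t(y)\hat\pi_t(x|y)$ or $\hat\pi_s$, respectively. Splitting $\psi$ into a bounded part and a part small in $L^1$ shows that both errors tend to zero in $L^1$ for every $\varphi\in L^1(\hat\pi_s)$.

Starting from the law of large numbers at time $T$, induction gives $\Gamma_t(\varphi)\to\hat\pi_t(\varphi)$ in $L^1$. In particular $A_t\to1$ in probability. We can thus choose $\varepsilon_N\downarrow0$ so that the events

$$B_N=\big\{A_t\le1+\varepsilon_N\text{ for all }t\in\mathcal T\cup\{0\}\big\}$$

satisfy $\mathbb P(B_N)\to1$.

**Resampling is negligible.** For $\varphi\in L^2(\hat\pi_s)$, put

$$V_{s,N}(\varphi)=\mathbb E\Big[\frac{A_s}N\sum_n\operatorname{Var}\big(\varphi(X_s^n)\mid\text{past}\big)\Big].$$

The square root of $V_{s,N}$ is a seminorm, and $V_{s,N}(\varphi)\le\hat\pi_s(\varphi^2)$ by (11).

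If $\varphi=\mathbf 1\{\theta\le c\}$, the particles with $\varphi=1$ occupy an initial segment of $[0,1)$. At most one stratum then has nonzero variance, so $V_{s,N}(\varphi)\le1/N$.

An injective Borel map between Polish spaces sends Borel sets to Borel sets (Kechris, 1995, §15.A). Hence $\theta$ generates the Borel $\sigma$-field of $\mathbb R^d$, and the indicators above span a dense subspace of $L^2(\hat\pi_s)$. The uniform bound on the seminorms now gives

$$V_{s,N}(\varphi)\to0\qquad\text{for every }\varphi\in L^2(\hat\pi_s). \tag{12}$$

**The martingale.** By (2) and (4),

$$w_t(x,y)\,r_s(x)=r_t(y)\,\frac{\pi_t(x|y)}{\hat\pi_t(x|y)}.$$

Under $\hat\pi_t(\cdot|y)$, this has mean $r_t(y)$ and variance $r_t(y)^2D_t(y)$. Consequently

$$1,\quad\Gamma_T(r_T),\quad\tilde\Gamma_{T-\delta}(r_{T-\delta}),\quad\Gamma_{T-\delta}(r_{T-\delta}),\quad\dots,\quad\Gamma_0(r_0)$$

is a martingale. It ends at $A_0=\hat{\mathcal Z}^N/\mathcal Z$, since $r_0=1$.

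The first increment has variance $\chi^2(\pi_T\|\hat\pi_T)/N$. The move and resampling increments have respective conditional variances

$$\frac{A_t}N\,\Gamma_t(r_t^2D_t)\qquad\text{and}\qquad\frac{A_s^2}{N^2}\sum_n\operatorname{Var}\big(r_s(X_s^n)\mid\text{past}\big).$$

Multiply these increments by $\mathbf 1\{A_t\le1+\varepsilon_N\}$ and $\mathbf 1\{A_s\le1+\varepsilon_N\}$, respectively. The modified increments are square-integrable martingale differences, and they coincide with the original ones on $B_N$. Orthogonality and (11) give

$$N\,\mathbb E\big[(A_0-1)^2\mathbf 1_{B_N}\big]\le\chi^2(\pi_T\|\hat\pi_T)+(1+\varepsilon_N)\sum_{t\in\mathcal T}\Big[\hat\pi_t(r_t^2D_t)+V_{t-\delta,N}(r_{t-\delta})\Big].$$

By assumption $r_s\in L^2(\hat\pi_s)$, so (12) shows that the right-hand side tends to $\zeta_K^2$. ∎
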